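# A Union-Bound Proof for the Smooth Top-k Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Berrada, Zisserman and Kumar (2018) introduced a smooth loss $L_{k,\tau}$ for top-$k$ classification. Their main guarantee is that it dominates $(1-\tau\log k)$ times the top-$k$ error. We prove this guarantee, for all $k$ and all temperatures $\tau$, from two facts: a set of $k$ labels cannot contain $k+1$ labels, and lowering a score cannot increase a sum of exponentials. The proof takes a few lines and needs no auxiliary lemma. It yields the best possible constant, and it extends to an optimal bound on the top-$m$ error for every $m\ge k$. We also derive the $\mathcal O(kn)$ cost of evaluating the loss from one quadratic identity.

## 1 Introduction

When several labels are plausible for the same input, a classifier is often allowed $k$ guesses. The resulting top-$k$ error is piecewise constant, so training relies on a surrogate. Berrada et al. (2018) construct one by smoothing a hinge loss over all sets of $k$ labels.

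Their paper has no statement labeled as a theorem. We take its main theorem to be Proposition 4, which shows that the smooth loss bounds the top-$k$ error and thereby justifies its use. The original proof splits two families of label sets into $k$ strata each. It couples corresponding strata by a random exchange, compares expectations, computes the size of every stratum, and bounds a ratio of binomial coefficients in a separate lemma.

We replace all of these steps by one union bound. The useful quantity is the total weight of the sets that *omit* a given label. Among the ground truth and $k$ labels that beat it, every set omits at least one, and the ground truth is omitted with the largest weight. The theorem follows at once.

The other central result of the paper is Proposition 5, the $\mathcal O(kn)$ running time for $n$ classes. We give a short proof of it as well. Sections 3 and 4 present the ideas, and the appendices contain the formal statements and complete proofs. These proofs use no cited result.

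## 2 Related Work

**Top-$k$ Surrogates.** Lapin et al. (2015) introduce top-$k$ hinge losses, and Yang & Koyejo (2020) study their consistency. Garcin et al. (2022) smooth a top-$k$ hinge loss by random perturbation. The loss considered here and its expression through elementary symmetric polynomials $\sigma_j$ are due to Berrada et al. (2018). We know of no later paper that revisits their proof.

**Symmetric Polynomials.** The core of that proof, their Lemma 3, can also be deduced from a recent result of Hall & Perales (2026, Theorem 1.3). For $\lambda_1\ge\dots\ge\lambda_N>0$ and $1\le k\le N$, it states that
$$\frac{\lambda_k}{k}\le\frac{\sigma_k(\boldsymbol\lambda)}{\sigma_{k-1}(\boldsymbol\lambda)}\le (N-k+1)\lambda_k ,$$
and they observe that both constants are optimal. The left inequality is the relevant one. They obtain it by proving the right one through an estimate of nested sums over sorted indices, and then passing to the reciprocal polynomial. Our argument needs neither step, and it never compares polynomials of different degrees. Inequalities comparing $\sigma_k$ before and after the deletion of a variable also appear, on cones larger than the positive orthant, in Lin & Trudinger (1994).

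**Sampling.** Our argument is nearest to two standard facts about rejective sampling (Hájek, 1964): the inclusion probabilities sum to the sample size, and they are ordered like the weights (see Yu, 2012, Section 2). Inequality (4) below also follows from these facts, so we do not claim it as new. Our contribution is to reduce the surrogate bound to it, in a form where the ordering holds term by term and a union bound replaces the sum identity.

**Merging on Trees.** The $\mathcal O(kn)$ bound for merging tables of size at most $k$ along a binary tree is folklore in dynamic programming, where it is often proved by charging the work to nearby pairs of leaves. Our version uses the potential method (Tarjan, 1985). It is shorter than the proof of Berrada et al. (2018), and comparable in length to the folklore one.

## 3 Top-k SVM

### 3.1 Background: Top-k Classification

Let $\mathcal Y=\{1,\dots,n\}$ and $1\le k\le n-1$. We are given scores $\mathbf s\in\mathbb R^n$, a ground truth $y\in\mathcal Y$ and a temperature $\tau>0$. We write $s_{[k]}$ for the $k$-th largest score, and $\mathbf s_{\setminus i}$ for $\mathbf s$ without its $i$-th entry. Let $\mathcal Y^{(k)}$ be the family of $k$-element subsets of $\mathcal Y$, and $\mathcal Y^{(k)}_y$ the subfamily of those containing $y$.

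**Loss.** The top-$k$ error is
$$\Lambda_k(\mathbf s,y)\triangleq\mathbb 1(s_{[k]}>s_y).$$

**Surrogate.** The smooth loss of Berrada et al. (2018) is
$$L_{k,\tau}(\mathbf s,y)\triangleq\tau\log\sum_{\bar{\mathbf y}\in\mathcal Y^{(k)}}\exp\Big(\frac{\mathbb 1(y\notin\bar{\mathbf y})}{\tau}+\sum_{j\in\bar{\mathbf y}}\frac{s_j}{k\tau}\Big)-\tau\log\sum_{\bar{\mathbf y}\in\mathcal Y^{(k)}_y}\exp\Big(\sum_{j\in\bar{\mathbf y}}\frac{s_j}{k\tau}\Big).\tag{1}$$
Summing over ordered tuples instead would multiply both sums by $k!$ and give the same loss.

### 3.2 Bounding the Smooth Surrogate

**Reformulation.** Put $e_j=\exp(s_j/(k\tau))$, and give each set $\bar{\mathbf y}$ the weight $\prod_{j\in\bar{\mathbf y}}e_j$. Let $\sigma_k$ denote the sum of all products of $k$ entries of a vector with distinct indices, with $\sigma_0=1$. Then
$$Z\triangleq\sigma_k(\mathbf e)\qquad\text{and}\qquad Z_i\triangleq\sigma_k(\mathbf e_{\setminus i})\tag{2}$$
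are the total weight of all $k$-sets and of the $k$-sets that omit $i$, respectively. The second sum in (1) is $Z-Z_y>0$, and the first is $(Z-Z_y)+\exp(1/\tau)Z_y$. Hence
$$L_{k,\tau}(\mathbf s,y)=\tau\log\Big(1+\exp(1/\tau)\,\frac{Z_y}{Z-Z_y}\Big).\tag{3}$$

**Union Bound.** If the prediction is wrong, let $T$ consist of $y$ and $k$ labels that beat it. Every $k$-set omits a member of $T$, and deleting a larger entry from $\mathbf e$ leaves a smaller $\sigma_k$. Thus
$$Z\le\sum_{i\in T}Z_i\le(k+1)Z_y.\tag{4}$$
The fraction in (3) is therefore at least $1/k$, which gives $L_{k,\tau}\ge(1-\tau\log k)\Lambda_k$ (Proposition 1 in Appendix A.1).

**Properties of the Bound.** The constant actually obtained is $\tau\log(1+\exp(1/\tau)/k)$, which also occurs as an intermediate expression in the original proof. It is positive at every temperature. For example, at $(k,\tau)=(5,1)$ it is about $0.43$, whereas $1-\tau\log k$ is negative.

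This constant cannot be improved, and enlarging $T$ gives the optimal constant against $\Lambda_m$ for every $m\ge k$ (Proposition 2 in Appendix A.2). In particular, when $n\ge 2k$, the unscaled bound $L_{k,\tau}\ge\Lambda_{2k-1}$ holds for all $\tau$.

## 4 Efficient Computation

### 4.1 Challenge

The first sum in (1) has $\binom nk$ terms. However, $Z_y=\sigma_k(\mathbf e_{\setminus y})$ and $Z-Z_y=e_y\,\sigma_{k-1}(\mathbf e_{\setminus y})$. By (3), it is enough to find the coefficients of degree at most $k$ in
$$\prod_{i\ne y}(1+e_iX)=\sum_{j=0}^{n-1}\sigma_j(\mathbf e_{\setminus y})X^j.$$

### 4.2 Forward Computation

Start from the list of linear factors. Repeatedly replace two polynomials by their product truncated at degree $k$, until one remains. We call each step a *merge*. Algorithm 1 of Berrada et al. (2018) merges along a balanced tree. It uses the factors $X+1/e_i$ and multiplies by the product of the $e_i$ at the end, which adds $\mathcal O(n)$ operations.

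Their analysis takes $n$ to be a power of two, unrolls a recurrence and sums it in two regimes. We instead give a polynomial of degree $d$ a budget of $d(4k-d)$. Each merge frees enough budget to pay for itself, up to a factor of two, and the initial budget is below $4kn$ (Proposition 3 in Appendix B.1). This covers every $n$ and every order of merging.

## 5 Conclusion

The smooth top-$k$ loss controls the top-$k$ error because the sets omitting a misclassified label carry at least a $1/(k+1)$ share of the total weight. A union bound proves this with the optimal constant. The argument only needs the weight of a set to be a positive, symmetric and non-decreasing function of its scores, so it may be useful for other losses defined by sums over label sets.

## A Surrogate Loss: Properties

Throughout, $1\le k\le n-1$ and $\tau>0$ are arbitrary, and $Z$, $Z_i$ are as in (2).

### A.1 Bound on the Top-k Error

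**Proposition 1** (Berrada et al., 2018, Proposition 4). *For all $\mathbf s\in\mathbb R^n$ and $y\in\mathcal Y$,*
$$L_{k,\tau}(\mathbf s,y)\ \ge\ \tau\log\Big(1+\frac{\exp(1/\tau)}{k}\Big)\Lambda_k(\mathbf s,y)\ \ge\ (1-\tau\log k)\,\Lambda_k(\mathbf s,y).$$

*Proof.* By (3) the loss is non-negative, so we may assume $\Lambda_k(\mathbf s,y)=1$. Let $T$ consist of $y$ and $k$ other labels $i$ with $s_i\ge s_y$. For each such $i$, the vector $\mathbf e_{\setminus i}$ is, up to order, $\mathbf e_{\setminus y}$ with the entry $e_i$ lowered to $e_y$. Hence $Z_i\le Z_y$. Since $|T|=k+1$, every $k$-set omits some label of $T$, so
$$Z\le\sum_{i\in T}Z_i\le(k+1)Z_y .$$
Thus $Z_y/(Z-Z_y)\ge1/k$, and (3) gives the first inequality. Dropping the $1$ inside the logarithm gives the second. $\square$

**NB.** The proof only uses $s_i\ge s_y$. It therefore also applies when the error is defined by membership in a predicted top-$k$ set, however ties are broken.

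### A.2 Optimality and Higher Ranks

This subsection is not needed for Proposition 1.

**Proposition 2.** *Let $k\le m\le n-1$. The largest constant $c$ such that $L_{k,\tau}(\mathbf s,y)\ge c\,\Lambda_m(\mathbf s,y)$ for all $\mathbf s$ and $y$ is*
$$c=\tau\log\Big(1+\frac{m+1-k}{k}\exp(1/\tau)\Big).$$

*Proof.* We may again assume $\Lambda_m(\mathbf s,y)=1$. Let $T$ consist of $y$ and $m$ labels with higher scores. As above, $Z_i\le Z_y$ for $i\in T$. Every $k$-set omits at least $m+1-k$ labels of $T$, so
$$(m+1-k)Z\le\sum_{i\in T}Z_i\le(m+1)Z_y .$$
Hence $Z_y/(Z-Z_y)\ge(m+1-k)/k$, and (3) gives the bound.

For optimality, take $\varepsilon>0$. Give $y$ the score $0$, give $m$ other labels the score $\varepsilon$, and give any remaining labels the score $-1/\varepsilon$. Then $\Lambda_m(\mathbf s,y)=1$. As $\varepsilon\to0^+$, the entries of $\mathbf e$ for these first $m+1$ labels tend to $1$ and the others tend to $0$. Therefore
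$$\frac{Z_y}{Z-Z_y}\longrightarrow\frac{\binom mk}{\binom m{k-1}}=\frac{m+1-k}{k},$$
and $L_{k,\tau}(\mathbf s,y)\to c$. $\square$

## B Algorithm: Properties

### B.1 Time Complexity

**Proposition 3** (cf. Berrada et al., 2018, Proposition 5). *Given at most $n$ polynomials of degree one, merging them in any order computes their product up to degree $k$ in $\mathcal O(kn)$ arithmetic operations.*

*Proof.* Truncation is reduction modulo $X^{k+1}$, which respects products, so the output is correct.

Assign the budget $\phi(d)=d(4k-d)$ to a polynomial stored up to degree $d$. The function $\phi$ is non-negative and increasing on $[0,2k]$. A merge of degrees $a,b\in\{1,\dots,k\}$ produces degree $\min\{a+b,k\}\le a+b\le 2k$. It therefore lowers the total budget by at least
$$\phi(a)+\phi(b)-\phi(a+b)=2ab .$$
It uses at most $(a+1)(b+1)\le4ab$ multiplications, and no more additions than that. The initial budget is at most $n\phi(1)<4kn$, so all merges together use fewer than $8kn$ operations of each kind. $\square$
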